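# Certified Unlearning for Neural Networks Is as Hard as Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning is useful only if it costs less than retraining. Recent methods certify deletion for arbitrary neural networks, but do not guarantee a saving at equal accuracy. We show, under cryptographic assumptions, that a general polynomial saving exists if and only if *every* iterative computation can be polynomially accelerated. We construct classification tasks on which plain SGD trains a ReLU network to zero test error in time about $T$. After a small random subset of the i.i.d. data is deleted, any certified model that beats a constant predictor needs time $T^{1-\eta}$ to produce or to evaluate, for arbitrarily small $\eta$, unless such an acceleration exists. The bound allows any training algorithm, any polynomial preprocessing and storage, full access to all data, any output architecture, polynomially large $\varepsilon$, and $\delta$ close to one. The proof hides the input of a computation in a random-looking deletion request and reads the result from the predictions of the unlearned model.

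## 1. Introduction

Machine unlearning asks for a model that behaves as though some of its training records had never been collected. Retraining on the remaining records always achieves this, so the subject is about doing it faster. For convex losses, provable savings are known. For neural networks, Koloskova et al. (2025) gave a certificate that needs no assumption on the loss, based on noisy fine-tuning. They measured savings of up to 50% and left scalability open. Their theorems do not say how long it takes to regain accuracy.

This leaves a basic question. *Whenever SGD can train a network, is there a certified unlearning method that is much faster than retraining and keeps some accuracy?* A negative answer must handle methods that redesign training, store checkpoints and derivatives, use the forget data, inspect the code of the network, or return a different kind of model.

We give such an answer. Our contributions are:

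- **A tight lower bound on running time.** Retraining by SGD takes time $T^{1+\eta}$ and gives zero error, while unlearning with any nontrivial accuracy needs time $T^{1-\eta}$. The data are i.i.d. and the forget set is random.
- **A necessary and sufficient hypothesis.** Besides cryptography, we assume only that iterating a circuit cannot be polynomially accelerated in the worst case. If this fails, retraining itself can be accelerated.
- **A nearly sharp forget rate.** The tasks are learnable from $O(k)$ records, so deleting an $o(1/k)$ fraction is essentially free. Under the strongest form of our assumptions, deleting a $k^{-0.99}$ fraction already costs as much as retraining, even with polynomially more data than learning requires.

### 1.1 Related Work

**Certified unlearning.** Known savings come from sharding or subsampling (Bourtoule et al., 2021), noise added during training (Ullah et al., 2021), or convexity (Guo et al., 2020; Doikov & Koloskova, 2026). Gunn (2026) predicts the effect of deletions in deep networks under a stability assumption.

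**Lower bounds.** Van Waerebeke et al. (2025) identify a regime in which first-order methods that query only retain data cannot beat retraining. Cherapanamjeri et al. (2025) and Radić et al. (2026) bound memory. Jiang et al. (2023) prove conditional time bounds for maintaining an accurate least-squares solution. We know of no earlier bound that matches the time of retraining for unrestricted learning and unlearning algorithms.

**Cryptographic tools.** Traitor tracing was first used against differential privacy by Dwork et al. (2009); see also Boneh & Zhandry (2014) and Bun & Zhandry (2016). We use punctured programs (Sahai & Waters, 2014), obfuscated chains of authenticated states (Koppula et al., 2015; Garg & Srinivasan, 2018), and pebbling (Bennett, 1989). Hiding a worst-case input by homomorphic encryption follows Chung et al. (2010). Hiding a subset test in a noisy codeword follows work on conjunction obfuscation (Bishop et al., 2018; Bartusek et al., 2019). That SGD can execute programs is due to Abbe & Sandon (2020). The new ingredient is the reduction that turns a random deletion request into a query to an arbitrary computation.

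## 2. Problem Statement

A *task* is a distribution over records $(x,y)$, with $x$ a bit string and $y\in\{\pm1\}$. A *model* is any randomized program, with its memory, that predicts $y$ from $x$. Time is measured on a random-access machine that can draw uniform integers.

A *scheme* is a pair of algorithms. The learner $\mathcal A$ maps a dataset $\mathcal D$ to an arbitrary state. The unlearner $\mathcal U$ has random access to this state, to $\mathcal D$, and to a forget set $\mathcal D_f\subseteq\mathcal D$. It returns a model, possibly by editing the state in place. We use the definition of Koloskova et al. (2025), of which we need only one direction.

**Definition 2.1 ($(\varepsilon,\delta)$-unlearning).** A scheme is $(\varepsilon,\delta)$-unlearning if there is a randomized map $\bar{\mathcal A}$, not necessarily efficient, such that for all $\mathcal D_f\subseteq\mathcal D$ and all sets $O$ of models,
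$$\Pr[\mathcal U(\mathcal A(\mathcal D),\mathcal D,\mathcal D_f)\in O]\le e^\varepsilon\Pr[\bar{\mathcal A}(\mathcal D\setminus\mathcal D_f)\in O]+\delta .$$

We evaluate schemes on $n$ i.i.d. records, each placed in $\mathcal D_f$ independently with probability $\rho$. Asymptotics are in a scale parameter $k$, a power of two known to all algorithms. *Negligible* means $k^{-\omega(1)}$.

**Baselines.** Retraining is accurate but slow. A constant predictor is fast but inaccurate. Both are $(0,0)$-unlearning.

**Assumption 2.2 (Cryptography).** There exist subexponentially secure one-way functions and indistinguishability obfuscation (iO), and there exists fully homomorphic encryption (FHE). For some $\gamma\in(0,1)$, learning parity with noise (LPN) over prime fields is hard at noise rate $k^{-\gamma}$.

Appendix A.1 gives the definitions. Jain et al. (2022) obtain iO and FHE from LPN over fields and two other standard assumptions. LPN is commonly conjectured to be hard for every $\gamma<1$.

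**Hypothesis 2.3 (No fast-forwarding).** There is no $\eta'>0$ for which a randomized algorithm, given a circuit $C:\{0,1\}^w\to\{0,1\}^w$ of size $S\ge w$, a string $s$ and an integer $t\geq 1$, computes the $t$-th iterate $C^t(s)$ with probability $2/3$ in time $t^{1-\eta'}S^{O(1)}$.

A counterexample would accelerate every hash chain, every exhaustive key search, and satisfiability of general circuits. The recently announced refutation of the exponential time hypothesis (OpenAI, 2026) concerns bounded-width CNFs and, to our knowledge, gives no such algorithm.

## 3. Construction

Fix $\kappa\in(0,\gamma)$ and integers $a\ge2$ and $c$. Put
$$T=k^c,\qquad w=\lfloor k^\kappa\rfloor,\qquad r=1/\lceil k^\gamma\rceil,\qquad \nu=r/(1+r).$$
We consider any efficiently computable integer $n=n(k)$ and rational $\rho=\rho(k)$ with
$$8k\le n\le k^a,\qquad k^{\kappa-\gamma}\le\rho\le\tfrac12. \tag{1}$$
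Constants in exponents $O(1)$ and $O(a)$ depend only on the cryptographic primitives.

A task is built from a circuit $C:\{0,1\}^w\to\{0,1\}^w$ of size at most $k$. We sample FHE keys and a key $K$ for a puncturable pseudorandom function $F$. The *tag* of a message $\mu$ is $F_K(\mu)$. A claimed tag $\tau$ *verifies* if $G(\tau)=G(F_K(\mu))$, where $G$ is a pseudorandom generator.

**Credentials.** A *hint* is a vector in $\{0,1,\bot\}^w$ with independent coordinates, equal to $0$, $1$, $\bot$ with probabilities $\nu$, $\nu$, $1-2\nu$. A *credential* consists of a uniformly random identifier and an encryption of a random hint.

**Server.** A *state* is a triple $(u,j,v)$, where $u$ is a $k$-tuple of credentials, $0\le j\le T$, and $v$ is a string of $w$ ciphertexts. A state with $j=T$ is a *key*. The *server* is one obfuscation of the circuit with the following two operations. It rejects all other inputs.

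- Given $k$ distinct credentials $u$ with verifying tags, output $(u,0,\mathrm{Merge}(u))$ and its tag.
- Given $(u,j,v)$ with $j<T$ and a verifying tag, output $(u,j+1,\mathrm{Step}(v))$ and its tag.

Merge homomorphically computes the string whose $i$-th bit is $1$ exactly when some hint in $u$ has a $1$ in position $i$. Step homomorphically applies $C$. Both are deterministic circuits, defined on all strings of the right length. Write $v_j(u)=\mathrm{Step}^j(\mathrm{Merge}(u))$.

**Questions.** A *rule* is a circuit $\Gamma$ from keys to $\{-1,0,1\}$. The *question* $Q[\Gamma]$ is a fresh obfuscation of the circuit that outputs $\Gamma(\mu)$ on a key $\mu$ with a verifying tag, and $0$ otherwise.

**Records.** A record has one of two types, each with probability $1/2$. The type is visible in the input.

- A *document* has label $+1$. Its input is the server and a fresh tagged credential.
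- A *question record* has a uniform label $y$. Its input is $Q[y]$, the question with constant rule $y$.

Let $\mathcal T_k$ be the set of tasks obtained from all choices of $C$, cryptographic keys and server. The constant predictor $+1$ has error $1/4$. Any tagged key gives error zero, and one can be obtained from $k$ documents with $T+1$ calls to the server.

## 4. Theoretical Analysis

We state the results here and prove them in Appendix A.

### 4.1 Hardness Guarantees

Call a run of a scheme *$\eta$-successful* if $\mathcal U$ halts within time $T^{1-\eta}$ and returns a model that predicts within time $T^{1-\eta}$ and has test error at most $1/4-1/k$. The limit on prediction time is needed because a model could otherwise retrain itself on each input.

**Theorem 4.1 (Unlearning is as hard as retraining).** *Suppose Assumption 2.2 holds. Fix $\kappa$, $a$ and $\eta\in(0,1)$. For every sufficiently large $c$ and all $n,\rho$ satisfying (1):*

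1. *There is a ReLU network of size $k^{O(a)}$, with $k^{O(1)}$ trainable weights and the others fixed, that learns every task in $\mathcal T_k$. Cyclic SGD on the retain data, with squared loss, step size one and zero initialization, reaches zero test error in time $T^{1+\eta}$ with probability $1-e^{-\Omega(k)}$.*
2. *Suppose Hypothesis 2.3 holds. Take any constant $b\ge1$ and any $(\varepsilon,\delta)$-unlearning scheme with $\varepsilon\le k$ whose learner runs in time $T^b$. For infinitely many $k$, there is a task in $\mathcal T_k$ on which the scheme is $\eta$-successful with probability at most $\delta+1/k$.*

The term $\delta$ is unavoidable, since a scheme may ignore the request with that probability. The original model stays perfect after the deletion, so the whole cost comes from the certificate. Nor is the obstacle statistical. The number of records may exceed the number of trainable weights by any polynomial factor, and the tag of a fixed key is a perfect model that depends on no record.

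Part 2 follows from a reduction that does not use Hypothesis 2.3.

**Theorem 4.2 (Unlearning accelerates computation).** *Suppose Assumption 2.2 holds. Suppose a scheme as in part 2 is $\eta$-successful with probability above $\delta+1/k$ on every task in $\mathcal T_k$, for all large $k$. Then any circuit $C$ on $w$ bits of size at most $k$ can be preprocessed in time $T^bk^{O(a)}$ so that, for each fixed $s$, a query returns $C^T(s)$ in time $T^{1-\eta}k^{O(a)}$, except with negligible probability.*

To evaluate $C^T(s)$, we delete every document whose hint contradicts $s$, together with some random records. The hints are encrypted, so the request looks random. The certificate implies that the new model still answers questions that reject all keys containing a deleted credential. LPN lets us also reject, unnoticed, all keys whose hints leave a position of $s$ blank. Every remaining key obtainable from the server encrypts $C^T(s)$. We then ask questions whose answer is flipped by one bit of that plaintext, and observe whether the model's predictions flip.

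Neither the hypothesis nor a lower bound on $\rho$ can be dropped.

**Proposition 4.3 (Converses).**

1. *If Hypothesis 2.3 fails, then for some $\eta>0$ and all large $c$, a $(0,0)$-unlearning scheme with no preprocessing is $\eta$-successful with probability $1-o(1)$ on every task in $\mathcal T_k$.*
2. *If $\rho=o(1/k)$, then for every $\eta\in(0,1)$ and all large $c$, a $(0,0)$-unlearning scheme with training time $T^{1+\eta}$ is $\eta$-successful with probability $1-o(1)$ on every task in $\mathcal T_k$.*

### 4.2 Theoretical Comparison

| Lower bound | Resource | Restriction on the method |
|---|---|---|
| Van Waerebeke et al. (2025) | gradient queries | starts at the optimum, queries retain data only |
| Radić et al. (2026) | stored information | no access to retain data |
| Jiang et al. (2023) | time (conditional) | tracks a least-squares solution under insertions and deletions |
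| Theorem 4.1 | time (conditional) | polynomial-time training |

**Noisy fine-tuning.** A gradient step on our network costs $k^{O(a)}$. Hence any certified implementation of gradient or model clipping (Koloskova et al., 2025) needs $T^{1-\eta}/k^{O(a)}$ steps, including later noiseless fine-tuning, to beat the constant predictor on these tasks. No sharper accountant or better optimizer changes this.

**Weaker certificates.** The proof applies Definition 2.1 to one polynomial-time test with black-box access to the model. The bound therefore also holds if the inequality is required only for such tests, in the spirit of Brimhall et al. (2025). The test knows the task and the deleted records.

**Size of the request.** Any $\gamma>0$ covers the 10% deletion rate used in the experiments of Koloskova et al. If LPN is hard for all $\gamma<1$, then taking $n=8k$ shows that $n^\alpha$ random deletions suffice, for any fixed $\alpha\in(0,1)$.

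## 5. Conclusion and Future Work

Under Assumption 2.2, a general polynomial saving for certified unlearning is equivalent to a polynomial saving for all iterative computation. Provable speedups must therefore use properties of the task beyond the fact that SGD learns it.

The result has limits. It is conditional, its tasks are artificial, and training runs for many epochs. It does not exclude constant-factor savings, such as those observed in practice. It remains open whether obfuscation is needed, and which properties of natural data permit fast unlearning.

## A. Proofs

### A.1 Primitives and Parameters

Distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart. They are *$\lambda$-close* if circuits of size $2^\lambda$ have advantage at most $2^{-\lambda}$. After a polynomial rescaling of security parameters, subexponential security gives the first three primitives below, with running time polynomial in $\lambda$ and the input size. The second and third are standard consequences of one-way functions.

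- **iO** maps a circuit to one that computes the same function. Obfuscations of equivalent circuits of equal size are $\lambda$-close.
- A **generator** doubles the length of a seed of at least $\lambda$ bits. Its output is $\lambda$-close to uniform.
- A **puncturable function** has, for each fixed $\mu$, a key $K\{\mu\}$ that evaluates $F_K$ everywhere except at $\mu$. The pair $(K\{\mu\},F_K(\mu))$ is $\lambda$-close to $(K\{\mu\},\text{uniform})$.
- **FHE** is public-key encryption with indistinguishable encryptions and ciphertexts of a fixed length $k^{O(1)}$. It has a public, deterministic, $k^{O(1)}$-time NAND operation on ciphertexts. Evaluating a polynomial-size circuit gate by gate always decrypts correctly.
- **LPN** states the following for every polynomially bounded prime $p$ and row count. If $M$ is a uniform matrix over $\mathbb F_p$ with $k/2$ columns and $\xi$ is uniform, then $(M,M\xi+\zeta)$ is indistinguishable from uniform. Each entry of $\zeta$ is independently uniform with probability $r$, and zero otherwise.

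Identifiers are seeds of a generator $G_0$ with parameter $3k$. Credentials and states are encoded as distinct messages of a common length $L=k^{O(1)}$, using $k$ bits for $j$. We use $F$, $G$ and iO with parameter $\lambda=3L$. Before obfuscation, every circuit is padded to a common size $k^{O(a)}$ that accommodates all circuits in the proofs. Fix a prime $p\in[k^{4a},2k^{4a}]$. Throughout, $k$ is sufficiently large.

### A.2 Theorem 4.2: The Reduction

**Preliminaries.** Fix $C$, the FHE keys, a polynomially long list $\Lambda$ of credentials, and a polynomially long list of rules $g_l$. The *view* consists of the tags of $\Lambda$, the server, and the questions $Q[g_l]$. Its randomness is $K$ and the coins of the obfuscator.

For a set $B$ of messages, let $\mathrm{View}(B)$ be the view in which every verification also rejects the messages in $B$. A message $\mu$ is *dead under $B$* if $\mu\notin\Lambda$ and every input from which the server's operations would produce $\mu$ contains a message of $B$.

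**Lemma A.1.** *Let $B$ be decided by a circuit that fits within the padding, and let $\mu$ be dead under $B$. Polynomial-size circuits distinguish $\mathrm{View}(B)$ from $\mathrm{View}(B\cup\{\mu\})$ with advantage at most $\mathrm{poly}(k)2^{-\lambda}$.*

*Proof.* In every circuit, replace $K$ by $K\{\mu\}$ and store $Y=G(F_K(\mu))$ for verifying $\mu$. No circuit ever outputs the tag of $\mu$, so all functions are unchanged and iO applies.

Now $F_K(\mu)$ enters the view only through $Y$. Replace it by a uniform seed, and then replace $Y$ by a uniform string. Except with probability $2^{-\lambda}$, this string is outside the range of $G$. Then $\mu$ never verifies, so every circuit is equivalent to its counterpart in $\mathrm{View}(B\cup\{\mu\})$. Apply iO again. ∎

A key is *valid* if it equals $(u,T,v_T(u))$ for a tuple $u$ of distinct members of $\Lambda$.

**Lemma A.2.** *If $g_l$ and $g_l'$ agree on all valid keys for every $l$, then the views with rules $(g_l)$ and $(g_l')$ are indistinguishable.*

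*Proof.* Identify messages with integers in $[0,2^L)$. In hybrid $t$, for $0\le t\le 2^L$, question $l$ uses $g_l'$ on messages below $t$ and $g_l$ on the others. The circuits in hybrids $t$ and $t+1$ are equivalent unless $t$ is an invalid key $(u,T,v)$. In that case we move to a blacklist $B$ containing $t$. Under $B$ the circuits are equivalent, so we switch them by iO and then undo the blacklisting.

To construct $B$, define layers $B_0,\dots,B_T$.

- If $u$ has a repeated entry or an entry outside $\Lambda$, let $B_j$ contain all states $(u,j,\cdot)$. If there is an entry outside $\Lambda$, blacklist one such entry first. It is dead because the server never outputs the tag of a credential.
- Otherwise, let $B_j=\{(u,j,v'):v'\ne v_j(u)\}$.

In both cases $t\in B_T$ and all messages of $B_0$ are dead. Moreover, all messages of $B_{j+1}$ are dead whenever $B_j$ is blacklisted. Apply Lemma A.1 one message at a time, in increasing order. This lets us add $B_0$, and lets us *toggle* (add or remove) $B_{j+1}$ whenever $B_j$ is present.

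Keeping all layers would make the circuits too large, so we use Bennett's recursion. To toggle $B_{j+2^i}$ given $B_j$, recursively add $B_{j+2^{i-1}}$, use it to toggle $B_{j+2^i}$, and remove it. By induction, this takes $3^i$ toggles and at most $i$ intermediate layers at a time.

We thus reach $B_T$ with at most $T^2$ toggles. Each blacklist contains at most one credential and $\log_2T+2$ layers, one of which may be cut at a threshold. With the relevant values $v_j(u)$ hardwired, it is decided by a circuit of size $k^{O(1)}$.

There are $2^L$ values of $t$, and each uses $\mathrm{poly}(k)2^L$ applications of Lemma A.1. The total advantage is $\mathrm{poly}(k)2^{2L-\lambda}$, which is negligible. ∎

**Main proof.** When running a model, we use the answer $+1$ if it exceeds time $T^{1-\eta}$ or occupies more than $3T^b+k^{O(a)}$ words. This does not affect models from successful runs. The *score* of a model $h$ on a rule $\Gamma$ is
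$$\sigma(\Gamma)=k^{-4}\sum_{l=1}^{k^4}y_l\,h\big(Q[y_l\Gamma]\big),$$
with fresh uniform signs $y_l$ and fresh questions. By Hoeffding's inequality, a score is within $1/(2k)$ of its mean given $(h,K,\Gamma)$, except with probability $2e^{-k^2/8}$.

A *setup* samples a task for $C$, keeps its secrets, draws $\mathcal D$ while recording the hints, and runs $\mathcal A(\mathcal D)$. Given a setup, a *trial on $s$* proceeds as follows.

1. A hint *conflicts* with $s$ if some coordinate $i$ equals $1-s_i$. This has probability $\rho_0=1-(1-\nu)^w\le w\nu\le\rho$. Delete all conflicting documents. Independently delete each other document with probability $(\rho-\rho_0)/(1-\rho_0)$, and each question record with probability $\rho$.
2. Run $\mathcal U$ for time $T^{1-\eta}$ to get $h$. If it does not halt, take $h\equiv+1$.
3. Let $Y$ be the set of values $G_0(\mathrm{id})$ over the deleted documents. The rule $\Gamma_1$ is $0$ on keys containing an identifier whose image lies in $Y$, and $1$ on all other keys.
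4. For each $i\le w$, draw a uniform matrix $M_i$ over $\mathbb F_p$ with $k/2$ columns and one row per retained document. Set $z_i=M_i\xi_i+\zeta_i$ with $\xi_i$ uniform. The entry of $\zeta_i$ for a document is zero if its hint has $\bot$ in position $i$, and uniform otherwise.
5. Match each retained credential to the first retained document carrying it. A key is *flagged* if its credentials match a set $J$ of $k$ distinct retained documents and, for some $i$, the vector $z_i|_J$ lies in the column span of $M_i|_J$. The rule $\Gamma_2$ is $0$ on flagged keys and equals $\Gamma_1$ elsewhere. Using the FHE secret key, define
$$\Gamma_{2,i}(u,T,v)=(-1)^{\mathrm{Dec}(v)_i}\,\Gamma_2(u,T,v).$$
6. If $\sigma(\Gamma_2)<2/k$, abstain. Otherwise output the string whose $i$-th bit is $1$ exactly when $\sigma(\Gamma_{2,i})<0$.

All these rules have circuits of size $k^{O(a)}$, so a trial takes time $T^{1-\eta}k^{O(a)}$. We log and undo memory writes after each evaluation of $h$ and after each trial, at constant-factor cost.

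Fix $s$. Probabilities below are over both the setup and the trial.

*Step 1: rejecting deleted credentials preserves the score.* First use a truly random forget set of rate $\rho$. Consider the event
$$E=\{\sigma(1)\ge3/k\ \text{ and }\ \sigma(\Gamma_1)<2/k\}.$$

Suppose $h=\bar{\mathcal A}(\mathcal D\setminus\mathcal D_f)$. Condition on the task, the record types, the deleted positions, the retained records and $h$. The deleted identifiers are still independent and uniform. With $h$ and $K$ hardwired, a polynomial-size circuit tests $E$ given $Y$.

We may therefore replace the members of $Y$ by uniform strings. Except with probability $n2^{-3k}$, none lies in the range of $G_0$. Then $\Gamma_1\equiv1$, and by iO we may replace its questions by those of the constant rule. The two scores are now independent estimates of the same mean. Hence $\Pr[E]\le\mathrm{poly}(k)2^{-3k}$ under $\bar{\mathcal A}$.

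Definition 2.1 extends to randomized tests by fixing their coins. Apply it for each task, dataset and forget set, and average. Under $\mathcal U$,
$$\Pr[E]\le\delta+e^k\,\mathrm{poly}(k)\,2^{-3k}=\delta+\mathrm{negl}(k).$$
In a successful run, the error on question records is at most $1/2-2/k$, so $\sigma(1)$ has mean at least $4/k$. Success has probability above $\delta+1/k$, and the cutoff in item 2 does not affect successful runs. With that cutoff in place, we obtain
$$\Pr[\sigma(\Gamma_1)\ge2/k]\ge1/k-\mathrm{negl}(k). \tag{2}$$

*Step 2: a trial answers with probability at least $1/(2k)$.* We transform the experiment in (2) into the trial, tracking the event that the score is at least $2/k$. Every experiment below runs in polynomial time, and none uses the FHE secret key.

(a) Let the credentials encrypt zeros instead of their hints. This is indistinguishable by FHE security.

(b) Choose the forget set as in item 1. The hints are used nowhere else, and given the record types, the deletions are independent with probability $\rho$. The distribution is unchanged.

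(c) Replace $\Gamma_1$ by $\Gamma_2$, built with uniform vectors $z_i$. For fixed $i$ and $J$, the span test holds with probability at most $p^{-k/2}$. So some key is flagged with probability at most $wn^kp^{-k/2}\le wk^{-ak}$. Otherwise the two rules are equivalent, and iO applies.

(d) Replace the $z_i$ by those of item 4. Condition on the record types and the deleted positions. The coordinates of the retained hints are then independent, and each differs from $\bot$ with probability $\nu/(1-\nu)=r$. Nothing else in the experiment depends on them. The pairs $(M_i,z_i)$ are thus independent LPN instances, and the change is indistinguishable.

(e) Restore the encryptions of the true hints, again by FHE security.

The last experiment is the trial. Therefore $\Pr[\sigma(\Gamma_2)\ge2/k]\ge1/(2k)$.

*Step 3: a trial errs with negligible probability.* Let $\Lambda$ list all credentials in $\mathcal D$. Consider a valid key $(u,T,v)$ on which $\Gamma_2$ is nonzero.

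All its credentials are retained, so no hint in $u$ conflicts with $s$. If all these hints had $\bot$ in some position $i$, then $\zeta_i|_J=0$ and the key would be flagged. Thus $\mathrm{Merge}(u)$ decrypts to $s$, and $v$ decrypts to $C^T(s)$. Writing $\beta_i=(-1)^{C^T(s)_i}$, we conclude that
$$\Gamma_{2,i}=\beta_i\Gamma_2\quad\text{on every valid key.}$$

The FHE keys, credentials, record types, labels, deleted positions, rules and signs $y_l$ are all independent of $K$. Condition on them. The dataset and the questions of the trial then form a view, from which $h$ and the scores are computed in polynomial time. By Lemma A.2, we may replace $\Gamma_{2,i}$ by $\beta_i\Gamma_2$ in all questions.

After this replacement, $\beta_i\sigma(\Gamma_{2,i})$ and $\sigma(\Gamma_2)$ are independent estimates of the same mean, because the signs $\beta_iy_l$ are uniform. So, except with negligible probability, $\sigma(\Gamma_2)\ge2/k$ implies $\beta_i\sigma(\Gamma_{2,i})\geq 1/k$ for every $i$. The output is then $C^T(s)$.

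*Step 4: amplification.* Preprocess by drawing $k^2$ independent setups. On query $s$, run one trial on each and return the first answer. All trials abstain with probability at most $e^{-k/2}$, and some trial errs with negligible probability. These bounds are uniform in $C$ and $s$, since security holds against nonuniform circuits. The running times are as claimed. ∎

### A.3 Theorem 4.1: Retraining and the Lower Bound

**Preliminaries.** A ReLU network is an acyclic graph of affine units and units $t\mapsto t_+=\max(t,0)$. The following lemma is a simple version of the simulation idea of Abbe & Sandon (2020).

**Lemma A.3.** *Let Boolean circuits of total size $S\ge d$ compute $o(\theta,x)\in\{-1,0,1\}$ and $\Delta(\theta,x)\in\{-1,0,1\}^d$ for $\theta\in\{0,1\}^d$. There is a ReLU network $f$ of size $O(S)$, with $d$ trainable biases, such that $f_\theta(x)=o(\theta,x)$ and $\nabla_\theta f_\theta(x)=\Delta(\theta,x)$ for all binary $\theta$ and $x$.*

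*Proof.* Put $\bar\theta_i=(3\theta_i-1)_+-(3\theta_i-2)_+$. In a neighborhood of a binary vector, $\bar\theta$ is constant and equals that vector. Evaluate the circuits on $(\bar\theta,x)$ using $\mathrm{NAND}(\alpha,\beta)=1-(\alpha+\beta-1)_+$, and set
$$f_\theta(x)=o(\bar\theta,x)+\langle\Delta(\bar\theta,x),\theta-\bar\theta\rangle .$$
To implement the products, write each $\Delta_i$ as a difference of two bits. Then use $\beta e=(e+2\beta-1)_+-\beta$, which holds for a bit $\beta$ and $|e|<1$. Near each binary vector, $f$ is affine in $\theta$ with the stated value and gradient. ∎

**Main proof, part 1.** Let $\theta$ encode the memory of the following program, initially zero. It stores the tagged credentials of the first $k$ documents it sees. On each later document it makes one call to the server contained in that document, until it holds a tagged key. The memory has $k^{O(1)}$ bits. Using a universal circuit, the transition $\Phi(\theta,x)$ has size $k^{O(a)}$ and does not depend on the task.

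Before the key is found, set $o=0$, and let $\Delta=\Phi(\theta,x)-\theta$ on documents and $\Delta=0$ on questions. Afterwards, set $\Delta=0$, let $o=1$ on documents, and let $o$ evaluate the question on the stored key otherwise.

By Lemma A.3, an SGD step on $\frac12(f_\theta(x)-y)^2$ maps $\theta$ to $\theta+(y-o)\Delta$. Documents have $y=1$, so SGD executes the program and ends with zero test error.

The number of retained documents is binomial with mean at least $2k$. With probability $1-e^{-\Omega(k)}$, there are at least $k$ of them and their identifiers are distinct. SGD then finishes within $n(T+k+1)$ steps. This takes time $Tk^{O(a)}\le T^{1+\eta}$ for large $c$.

**Main proof, part 2.** Choose $c$ so that the factors $k^{O(a)}$ in Theorem 4.2 are at most $T^{\eta/2}$. This choice does not depend on $b$. If part 2 fails for some scheme, then Theorem 4.2 applies to it.

Given $(C,s,t)$ with $C$ of size $S$, let $k$ be the least power of two with $T^{b+1}\ge t$. If $k$ is below a fixed constant or $S>k^\kappa$, then $t$ is polynomial in $S$, and we iterate directly.

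Otherwise, pad $C$ to $w$ bits and preprocess it. Make $\lfloor t/T\rfloor$ successive queries, each on the previous answer, and perform the remaining iterations directly. Up to the first error, the queries are the fixed strings $s,C^T(s),C^{2T}(s),\dots$. A union bound over these polynomially many strings shows that the error probability is negligible. The running time is
$$O\big(T^{\eta/2}(T^b+T^b\cdot T^{1-\eta})\big)=O\big(T^{b+1-\eta/2}\big)=O\big(t^{1-\eta/(2b+2)}\big).$$
This contradicts Hypothesis 2.3. ∎

### A.4 Proposition 4.3: Converses

For part 1, suppose fast-forwarding takes time $t^{1-\eta'}S^q$, with $0<\eta'<1$. The unlearner takes $k$ retained documents and obtains the initial tagged state. It fast-forwards $T$ calls to the server, repeats this $k$ times, and takes a bitwise majority. For large $c$, this costs $T^{1-\eta'}k^{O(aq)}\le T^{1-\eta'/2}$. With probability $1-o(1)$, the result is a tagged key, which gives a perfect model with prediction time $k^{O(a)}$. The procedure reads only retained records, so it is $(0,0)$-unlearning.

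For part 2, train on a uniformly random ordered subset of $3k$ records. With probability $1-o(1)$ it contains $k$ documents with distinct identifiers, and the model is perfect. If the subset avoids $\mathcal D_f$, return the stored model. Otherwise, retrain on a fresh uniform subset of the retained records, or return a constant if too few remain.

Conditioned on avoiding $\mathcal D_f$, the original subset is uniform among retained subsets. The output law therefore depends only on $\mathcal D\setminus\mathcal D_f$. The subset meets $\mathcal D_f$ with probability at most $3k\rho=o(1)$. ∎
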